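# Eigenvalue and Strong Minty Equilibria of Order p < 2 in ℝⁿ. Hausdorff Dimension, Sharpness and Applications

Claude

*Autonomous unpublished manuscript*

Ait Mansour, Elakri and Laghdir have studied equilibria that satisfy their defining inequality with a margin $\varphi(x,y)$. We ask how many points of $\mathbb R^n$, $n\ge2$, can be such equilibria with a margin of order $\|x-y\|^p$, $1<p<2$, when the data are fixed and the constraint set ranges over all balls or half-spaces. For locally Lipschitz functions, and for locally bounded operators with nonempty values, we prove that these points form a set of Hausdorff dimension at most
$$1+(p-1)\min\{n,\ 2(n-1)/p\}.$$
This bound is attained by a $C^1$ strongly quasiconvex function and by a continuous strongly quasimonotone operator. It is strictly larger than the sharp bound $1+(p-1)(n-1)$ for convex functions and monotone operators. We also find the sharp bounds for $\alpha$-Hölder operators and for $C^{1,\alpha}$ functions, $0<\alpha\le p-1$. These two bounds differ unless $\alpha=p-1$.

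Keywords: Eigenvalue equilibrium points, strong Minty solutions, $\varphi$-quasimonotonicity, $\varphi$-quasiconvexity, strict minimizers of order $p$, Hausdorff dimension.

2020 Mathematics Subject Classification: 49J40, 47H05, 26B25, 28A78

## 1. Introduction

Let $\Omega$ be a nonempty open convex subset of the Euclidean space $\mathbb R^n$, $n\ge 2$, and let $f,\varphi:\Omega\times\Omega\to\mathbb R$. Following Ait Mansour, Elakri and Laghdir [1], $f$ is called *$\varphi$-quasimonotone* if
$$f(x,y)>0\implies f(y,x)\le\varphi(y,x),\tag{1}$$
and a function $g:\Omega\to\mathbb R$ is called *$\varphi$-quasiconvex* if, for $t\in[0,1]$,
$$g(tx+(1-t)y)\le\max\{g(x),g(y)\}-t(1-t)\varphi(x,y).\tag{2}$$
Multiples of $\|x-y\|^2$ give the classical strong notions and the relaxed quasimonotonicity of [5, 8]. Multiples of $\|x-y\|$ give the classes named *quasimonotone-like* and *quasiconvex-like* in [1].

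Two kinds of solutions accompany these classes [1, Section 4]. We write them for a power $p$ of the norm. A point $x$ of a constraint set $K\subset\Omega$ is an *eigenvalue equilibrium of order $p$* if, for some $\lambda>0$,
$$f(x,y)\ge\lambda\|y-x\|^p,\quad\forall y\in K,\tag{3}$$
and a *strong Minty equilibrium of order $p$* if, for some $\lambda>0$,
$$f(y,x)\le-\lambda\|y-x\|^p,\quad\forall y\in K.\tag{4}$$
For $f(x,y)=g(y)-g(x)$, both describe the strict minimizers of order $p$, see [17].

Since [1] develops the exponents $1$ and $2$ side by side, it is natural to ask how much room there is for solutions of order below two. *If $f$ is fixed and $K$ varies, how large can the set of points satisfying (3) or (4) be?*

Corners of $K$ have to be excluded, because every noncritical point of a $C^1$ function is a minimizer of order one over a small narrow cone. We therefore let $K$ range over balls, which also covers half-spaces and smooth bodies. We denote the resulting sets by $S_p(f)$ for (3) and $M_p(f)$ for (4). For a function $g$ and an operator $T$ we write $S_p(g)$ and $M_p(T)$, see Definition 3.1. For $p=2$ these sets can be all of $\Omega$, so we take $1<p<2$.

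The closest earlier results concern convex and monotone data. The points where a subdifferential or a monotone operator has a value of dimension at least $n-1$ form a set of dimension at most one, see Anderson and Klee [3] and Alberti and Ambrosio [2]. This corresponds to $p=1$. Buczolich and Seuret [7] obtained the dimension $n-2+p$ for the points where a typical convex function has Hölder exponent $p$. That condition asks for roughness in one direction, whereas (3) asks for it in $n-1$ directions.

For quasiconvex and quasimonotone data, there are results on differentiability and single-directionality at most points [4, 15], and recent studies of the quadratic forms of (2) and (4) [10, 12]. To our knowledge, the dimension of $S_p$ and $M_p$ has not been considered.

We shall use the following assumptions:

$(\mathbb H_0)$ $f(x,x)=0$ on $\Omega$, and for every compact $Q\subset\Omega$ there is $L$ such that $|f(x,y)-f(x,y')|\le L\|y-y'\|$ for $x,y,y'\in Q$;

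$(\mathbb H_1)$ $f$ is $\varphi$-quasimonotone with $\varphi(x,y)=\omega(\|x-y\|)$, where $\omega\ge0$ and $\omega(R)=o(R^p)$ as $R\to0$;

$(\mathbb H_2)$ $f(x,\cdot)$ is quasiconvex for every $x\in\Omega$.

All our answers are values of the strictly increasing function
$$D(\beta)=\min\Big\{\beta+(n-1)(p-1),\ \ n-\frac{(n-1)(2-p)}{\beta}\Big\},\qquad 1\le\beta\le p.\tag{5}$$
Theorem 4.1 gives $\dim S_p(f)\le D(p)$ under $(\mathbb H_0)$ and $(\mathbb H_1)$, and $\dim M_p(f)\le D(p)$ under $(\mathbb H_0)$ and $(\mathbb H_2)$. Our main result, Theorem 5.4, states that the largest possible dimension of $S_p(g)$ or $M_p(T)$ is exactly $D(\beta)$, according to the following scheme, in which $0<\alpha\le p-1$:

| Case | Data | $\beta$ |
|---|---|---|
| (A) | $g$ locally Lipschitz, or $T$ locally bounded with nonempty values | $p$ |
| (B) | $T$ single-valued and locally $\alpha$-Hölder | $\min\{p,(p-1)/\alpha\}$ |
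| (C) | $g$ locally of class $C^{1,\alpha}$ | $p/(1+\alpha)$ |
| (D) | $g$ convex, or $T$ monotone with nonempty values | $1$ |

In each case the maximum is attained by a strongly quasiconvex function or a strongly quasimonotone operator. Thus convexity lowers the dimension, while strong quasiconvexity does not lower it at all. In case (A),
$$D(p)=\begin{cases}1+n(p-1)&\text{if }p\le 2-2/n,\\ 1+2(n-1)(p-1)/p&\text{if }p\ge 2-2/n,\end{cases}$$
so a change of regime occurs when $n\ge3$. For example, if $n=3$ and $p=4/3$, the answer is $2$ for Lipschitz quasiconvex functions and $5/3$ for convex ones.

For the upper bounds we enclose the solutions in thin plates and cover the plates by balls in two ways. This last device is familiar from self-affine sets [9] and Carnot groups [6]. The bound in (D) is a variation on the use of Minty's parametrization in [2, 14], and is included for comparison.

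For the lower bounds we construct nested convex hypersurfaces whose curvature is concentrated on Cantor sets, and we let these sets move irregularly from one level to the next. Their dimension is computed by randomization and energy integrals, as in Hunt's treatment of Weierstrass graphs [11]. Section 6 draws the consequences for the classes of order one in [1].

## 2. Preliminaries

Unless otherwise stated, $n\ge2$, $m=n-1$ and $1<p<2$. We write $\overline B(x,r)$ for a closed ball and $\dim$ for Hausdorff dimension. The letters $c,C$ denote positive constants that may change from line to line.

A function is *strongly quasiconvex* if (2) holds with $\varphi=c\|x-y\|^2$. An operator $T:\Omega\rightrightarrows\mathbb R^n$ is *$\varphi$-strongly quasimonotone* if, for $x^*\in T(x)$ and $y^*\in T(y)$,
$$\langle x^*,y-x\rangle>0\implies\langle y^*,y-x\rangle\ge\varphi(x,y).$$
It is *strongly quasimonotone* if this holds with $\varphi=c\|x-y\|^2$.

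We recall two groups of standard facts.

**Lemma 2.1.** ([13, Chapters 4, 5 and 8])

(i) *The dimension of a countable union is the supremum of the dimensions.*

(ii) *If, for all small $\delta$, a set $E$ can be covered by $C\delta^{-d}$ balls of radius $C\delta$, then $\dim E\le d$.*

(iii) *If a compact set $E$ carries a Borel probability measure $\mu$ with $\iint\|x-y\|^{-d}\,d\mu(x)\,d\mu(y)<\infty$, then $\dim E\ge d$.*

**Lemma 2.2.** ([14], [16, Chapter 12]) *A monotone operator with nonempty values on $\Omega$ has a maximal monotone extension $\overline T$. On $\Omega$, this extension is locally bounded and upper semicontinuous, with nonempty compact convex values. The resolvent $(I+\overline T)^{-1}$ is a nonexpansive map defined on all of $\mathbb R^n$.*

## 3. Solution concepts and localization

### 3.1. Solution concepts

**Definition 3.1.** The set $S_p(f)$ (resp. $M_p(f)$) consists of the points $x$ for which (3) (resp. (4)) holds with some $\lambda>0$ and some closed ball $K\subset\Omega$ of positive radius containing $x$.

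For a function $g$, and for a locally bounded operator $T$ with nonempty values, put
$$f_g(x,y)=g(y)-g(x),\qquad f_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle,$$
and set $S_p(g)=S_p(f_g)$ and $M_p(T)=M_p(f_T)$. We use the same definitions for $p=1$.

**Remark 3.2.** (1) For $f_T$, inequality (4) reads $\langle y^*,y-x\rangle\ge\lambda\|y-x\|^p$ for all $y\in K$ and $y^*\in T(y)$.

(2) Inequalities (3) and (4) pass to subsets of $K$ containing $x$. Hence $S_p(f)$ and $M_p(f)$ contain all global or local solutions of order $p$ over half-spaces, and over any other set with an interior tangent ball at each boundary point.

### 3.2. Localization

Let $x$ belong to $S_p(f)$ or $M_p(f)$. After shrinking the ball and the constant, we may assume that the defining inequality holds with $\lambda=\rho$ on
$$K_x=\overline B(x+\rho\nu(x),\rho)=\{x+w:\ \|w\|^2\le2\rho\langle\nu(x),w\rangle\},\tag{6}$$
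where $\nu(x)$ is a unit vector and $1/\rho$ is a positive integer.

Cover $\Omega$ by countably many balls whose closed concentric doubles lie in $\Omega$. Fix one of them, call its double $Q$, and fix $\rho$. Split the corresponding points $x$ into finitely many sets of diameter at most $\delta_0$. We call these sets *pieces*. By Lemma 2.1(i), it is enough to bound the dimension of a piece $E$.

We take $\delta_0\le\rho/32$ so small that the $2\delta_0$-neighborhood of $E$ lies in $Q$. Constants may depend on $n$, $p$, $\rho$, $Q$ and the data, but not on $\delta_0$. By decreasing $\delta_0$ we can therefore absorb any term $o(\|x-y\|^p)$, with $x,y\in E$, into a term $c\|x-y\|^p$.

For a unit vector $e$ and a small $r>0$, put
$$\ell=r^{p-1}\le\tfrac1{32},\qquad E_{e,r}=\{x\in E:\ \|\nu(x)-e\|\le\ell\}.$$
Constants will not depend on $e$ or $r$. For distinct $x,y\in E_{e,r}$ we always write
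$$R=\|y-x\|,\qquad h=\langle e,y-x\rangle,\qquad \tau=|h|+\ell R+2R^2/\rho.\tag{7}$$
We call the pair *flat* if $|h|\le R/32$. In that case $\tau\le R/8$.

**Lemma 3.3.** *Let $x,y\in E_{e,r}$ be a flat pair, and put*
$$y'=y+\big(2R^2/\rho-\langle\nu(x),y-x\rangle\big)\nu(x),\qquad z=\tfrac12(x+y)+2\tau e.$$
*Then:*

(i) *$y'\in K_x$, $\ \|y'-y\|\le\tau$, $\ R/2\le\|y'-x\|\le2R$ and $\langle\nu(x),y'-x\rangle=2R^2/\rho$;*

(ii) *$z\in K_x\cap K_y$, and $z$ is at distance at least $R/4$ from $x$ and from $y$.*

*Proof.* Put $A=\langle\nu(x),y-x\rangle$. Then $|A-h|\le\ell R$, so $\|y'-y\|\le\tau\le R/8$. This gives the bounds on $\|y'-x\|$. The last identity in (i) follows from the definition of $y'$, and then $y'\in K_x$ by (6).

For (ii), we have $R/4\le\|z-x\|\le R$. Since $\langle\nu(x),e\rangle\ge1/2$,
$$\langle\nu(x),z-x\rangle\ge\tau-|A|\ge2R^2/\rho.$$
Hence $z\in K_x$. The same argument applies to $y$. □

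**Lemma 3.4.** *Let $1\le\beta\le p$. Assume that, for all small $r$ and all $e$, the set $E_{e,r}$ splits into at most $Cr^{-\beta}$ classes, within each of which $R\le Cr$ and $|h|\le Cr^\beta$. Then $\dim E\le D(\beta)$.*

*Proof.* The unit sphere is covered by $C\ell^{-m}$ balls of radius $\ell$ centered on it. So $E$ is a union of at most $Cr^{-\beta-m(p-1)}$ classes. Each class lies in a ball of radius $Cr$, which gives $\dim E\le\beta+m(p-1)$.

Each class also lies in a box with $m$ sides of length $Cr$ and one side of length $Cr^\beta$. Such a box is covered by $Cr^{-m(\beta-1)}$ balls of radius $r^\beta$. Therefore
$$\dim E\le\frac{\beta+m(p-1)+m(\beta-1)}\beta=n-\frac{m(2-p)}\beta.\qquad\square$$

## 4. Dimension theorems for $S_p$ and $M_p$

We begin with general bifunctions.

**Theorem 4.1.** *Let $1<p<2$ and assume $(\mathbb H_0)$.*

(i) *If $(\mathbb H_1)$ holds, then $\dim S_p(f)\le D(p)$.*

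(ii) *If $(\mathbb H_2)$ holds, then $\dim M_p(f)\le D(p)$.*

*Proof.* Let $E$ be a piece. Split $E_{e,r}$ according to the integer part of $\langle e,x\rangle/r^p$. There are at most $Cr^{-p}$ classes, and $|h|\le r^p$ within a class. By Lemma 3.4, it remains to prove that $R\le Cr$ within a class. This is clear for a pair that is not flat, so let $x,y$ be flat.

*First case: (i).* By Lemma 3.3(i) and $(\mathbb H_0)$,
$$f(x,y)\ge f(x,y')-L\tau\ge\rho(R/2)^p-L\tau.$$
The same bound holds for $f(y,x)$. On the other hand, $(\mathbb H_1)$ gives $\min\{f(x,y),f(y,x)\}\le\omega(R)$. Hence $\rho(R/2)^p\le L\tau+\omega(R)$.

*Second case: (ii).* By Lemma 3.3(ii), both $f(z,x)$ and $f(z,y)$ are at most $-\rho(R/4)^p$. By $(\mathbb H_0)$ and $(\mathbb H_2)$,
$$0=f(z,z)\le f\big(z,\tfrac12(x+y)\big)+2L\tau\le-\rho(R/4)^p+2L\tau.$$

In both cases, absorbing the terms $o(R^p)$ leaves $R^p\le C(r^p+r^{p-1}R)$. Since $p>1$, this implies $R\le Cr$. □

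**Corollary 4.2.** *If $g$ is locally Lipschitz, then $\dim S_p(g)\le D(p)$. If $T$ is locally bounded with nonempty values, then $\dim M_p(T)\le D(p)$.*

*Proof.* The bifunction $f_g$ satisfies $(\mathbb H_0)$, and $(\mathbb H_1)$ with $\omega=0$. The bifunction $f_T$ satisfies $(\mathbb H_0)$ and $(\mathbb H_2)$. □

For smoother data we need a first-order condition. Let $T$ be single-valued and continuous, and let $x\in M_p(T)$. If $\langle\nu(x),w\rangle>0$, then $x+tw\in K_x$ for small $t>0$, so $\langle T(x+tw),w\rangle\ge0$. Letting $t\to0$, we see that $\langle T(x),w\rangle\ge0$ for all such $w$. Therefore
$$T(x)=\kappa(x)\nu(x),\qquad \kappa(x)=\|T(x)\|.\tag{8}$$
In the same way, (8) holds with $T=\nabla g$ when $g$ is $C^1$ and $x\in S_p(g)$.

**Theorem 4.3.** *Let $0<\alpha\le p-1$ and let $T:\Omega\to\mathbb R^n$ be locally $\alpha$-Hölder. Then $\dim M_p(T)\le D(\beta)$ with $\beta=\min\{p,(p-1)/\alpha\}$.*

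*Proof.* By Corollary 4.2 we may assume that $p\alpha>p-1$, so that $\alpha\beta=p-1$. Split $E_{e,r}$ according to the integer part of $\langle e,x\rangle/r^\beta$. As before, it suffices to prove that $R\le Cr$ for a flat pair in one class, and we may assume $R\ge r$.

Then $\tau\le r^\beta+CR^p$, so $\tau^\alpha\le\ell+CR^{p\alpha}$. By Lemma 3.3(i) and (8),
$$\begin{aligned}\rho(R/2)^p\le\langle T(y'),y'-x\rangle&\le\kappa(y)\langle\nu(y),y'-x\rangle+CR\tau^\alpha\\&\le C\big(R^2+\ell R+R^{1+p\alpha}\big).\end{aligned}$$
The first and third terms are $o(R^p)$. Hence $R^p\le C\ell R$, that is, $R\le Cr$. Lemma 3.4 completes the proof. □

For gradients the bound improves. To see this, we sort the points by a combination of their height $\langle e,x\rangle$ and their multiplier $\kappa(x)$.

**Theorem 4.4.** *Let $0<\alpha\le p-1$ and let $g$ be locally of class $C^{1,\alpha}$. Then $\dim S_p(g)\le D(\beta)$ with $\beta=p/(1+\alpha)$.*

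*Proof.* We claim that every pair in $E_{e,r}$ satisfies
$$cR^p+(\kappa(y)-\kappa(x))h\le C_1\big(r^p+|h|^{1+\alpha}\big).\tag{9}$$
If the pair is not flat, then $R\le32|h|$. In that case (9) follows from $p\ge1+\alpha$ and $|\kappa(y)-\kappa(x)|\le CR^\alpha$.

Let the pair be flat. Since $|\langle\nu(x),y-x\rangle-h|\le\ell R$ and $\|\nu(x)-\nu(y)\|\le2\ell$, we have
$$|\langle\nu(y),y'-y\rangle+h|\le C(\ell R+R^2).$$
Lemma 3.3(i), Taylor's formula at $y$ and (8) now give
$$g(x)+\rho(R/2)^p\le g(y')\le g(y)-\kappa(y)h+C\big(\ell R+R^2+|h|^{1+\alpha}\big).$$
Exchange $x$ and $y$, which changes the sign of $h$, and add the two inequalities. Absorb $R^2$, and use Young's inequality $\ell R\le\theta R^p+C_\theta r^p$ with a small $\theta>0$. This proves (9).

Put $H=h/r^\beta$ and $J=(\kappa(y)-\kappa(x))/r^{\alpha\beta}$. Since $\beta(1+\alpha)=p$, inequality (9) becomes
$$c(R/r)^p+JH\le C_1\big(1+|H|^{1+\alpha}\big).\tag{10}$$
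Split $E_{e,r}$ according to the integer part of
$$(2C_1+2)\frac{\langle e,x\rangle}{r^\beta}-\frac{\kappa(x)}{r^{\alpha\beta}}.$$
There are at most $Cr^{-\beta}$ classes. Within a class we have $|J-(2C_1+2)H|\le1$, and so
$$JH\ge(2C_1+2)H^2-|H|.$$
If $|H|\ge1$, this contradicts (10). Hence $|H|<1$ and $JH\ge-1$, and then (10) gives $R\le Cr$. Lemma 3.4 applies. □

**Proposition 4.5.** *If $T$ is monotone with nonempty values, then $\dim M_p(T)\le D(1)=1+m(p-1)$. If $g$ is convex, then $\dim S_p(g)\le D(1)$.*

*Proof.* For convex $g$, the subgradient inequality gives $S_p(g)\subset M_p(\partial g)$. So it suffices to treat $T$. Let $\overline T$ be as in Lemma 2.2, let $x$ belong to a piece $E$, and write $\nu=\nu(x)$. For small $r$, consider the disc
$$\Delta=(x+\nu^\perp)\cap\overline B(x,r).$$

Let $y\in\Delta$ with $\|y-x\|=r$, and let $y^*\in\overline T(y)$. By (6), the point $z=\frac12(x+y)+r^2\nu/\rho$ lies in $K_x$. For $z^*\in T(z)$, monotonicity and local boundedness give
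$$\tfrac12\langle y^*,y-x\rangle+Cr^2\ge\langle y^*,y-z\rangle\ge\langle z^*,y-z\rangle\ge\langle z^*,z-x\rangle-Cr^2.$$
Since $\langle z^*,z-x\rangle\ge\rho(r/2)^p$, we obtain
$$\langle y^*,y-x\rangle\ge c_1r^p.\tag{11}$$

Let $w\in\nu^\perp$ with $\|w\|<c_1\ell$. By Kakutani's theorem, the variational inequality on $\Delta$ for the map $y\mapsto\overline T(y)+y-x-w$ has a solution $(y,y^*)$. Testing it at $x$ and using (11) shows that $\|y-x\|<r$. Therefore $y+y^*\in x+w+\mathbb R\nu$.

The resolvent sends $y+y^*$ to $y$, so it sends the segment $y+y^*+[-r,r]\nu$ into $\overline B(x,2r)$. By Fubini's theorem, the closed set $(I+\overline T)(\overline B(x,2r))$ has volume at least $c\ell^mr$.

When $x$ runs through a $5r$-separated subset of $E$, these sets are disjoint and lie in a fixed bounded set. Such a subset therefore has at most $Cr^{-1-m(p-1)}$ points, and Lemma 2.1(ii) applies. □

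## 5. Sharpness of the bounds

Throughout this section $\beta\in[1,p]$ is fixed.

### 5.1. A moving Cantor measure

Put $b=2^{-1/(p-1)}<1/2$ and $\omega_k=b^{-\beta k}$. Choose $0<\eta\le1/(16m)$ so small that
$$c_0:=2\Big(1-2\eta-(1+2\eta)\frac b{1-b}\Big)>0.$$
Given coefficients $\xi_k,\zeta_k\in[-1,1]$, a number $t\in\mathbb R$ and a sequence of signs $\varepsilon=(\varepsilon_k)_{k\ge1}$, define
$$a_k(t)=1+\frac\eta{k^2}\big(\xi_k\cos\omega_kt+\zeta_k\sin\omega_kt\big),\qquad X_t(\varepsilon)=\sum_{k\ge1}\varepsilon_kb^ka_k(t).$$
All constants below are independent of the coefficients.

If $\varepsilon$ and $\varepsilon'$ first differ at the place $k$, and $\varepsilon_k=1$, then summing geometric series gives
$$c_0b^k\le X_t(\varepsilon)-X_t(\varepsilon')\le5b^k.\tag{12}$$
In particular, $X_t$ is increasing for the lexicographic order. Moreover,
$$|a_k(t)-a_k(t')|\le4\eta k^{-2}\min\{1,\omega_k|t-t'|\}\le4\eta k^{-2}b^{-k}|t-t'|^{1/\beta},$$
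and therefore
$$|X_t(\varepsilon)-X_{t'}(\varepsilon)|\le|t-t'|^{1/\beta}.\tag{13}$$

Let $\mathbb P$ and $\mathbb E$ refer to independent fair signs, and set
$$\Phi(u,t)=\mathbb E|u-X_t|,\qquad u,t\in\mathbb R.$$
For an integer $N\ge2$, let $\Sigma_N$ be the set of sign sequences with $\varepsilon_{jN}=(-1)^j$ for all $j\ge1$.

Although $X_t$ need not be Lipschitz in $t$, the function $\Phi$ is. The reason is that the two halves of each Cantor interval move in opposite directions.

**Lemma 5.1.** *The function $\Phi$ is of class $C^1$ and convex in $u$. Moreover:*

(i) *$|\partial_t\Phi|\le8\eta$;*

(ii) *$\partial_u\Phi$ is Hölder with exponent $(p-1)/\beta$, and, if $\beta<p$, $\partial_t\Phi$ is Hölder with exponent $(p-\beta)/\beta$;*

(iii) *there is $c_N>0$ such that, whenever $u\in X_t(\Sigma_N)$ and $|v|\le1$,*
$$\Phi(u+v,t)-\Phi(u,t)-\partial_u\Phi(u,t)\,v\ge c_N|v|^p.$$

*Proof.* Convexity is clear. Given an interval $I$ of positive length, let $k\ge1$ be the least index with $c_0b^k\le|I|$. By (12), all sequences mapped into $I$ agree before the place $k$. Hence
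$$\mathbb P(X_t\in I)\le2^{1-k}\le C|I|^{p-1}.\tag{14}$$
So the law of $X_t$ has no atoms, and $\partial_u\Phi=\mathbb E\operatorname{sgn}(u-X_t)$. If $(u,t)$ and $(u',t')$ are at distance $\delta\le1$, then (13) and (14) give
$$\mathbb E\big|\operatorname{sgn}(u-X_t)-\operatorname{sgn}(u'-X_{t'})\big|\le2\,\mathbb P\big(|u-X_t|\le2\delta^{1/\beta}\big)\le C\delta^{(p-1)/\beta}.\tag{15}$$
This proves the assertion on $\partial_u\Phi$.

Put $\gamma_k(u,t)=\mathbb E[\varepsilon_k\operatorname{sgn}(u-X_t)]$. Consider the $2^{k-1}$ cylinders obtained by fixing $\varepsilon_1,\dots,\varepsilon_{k-1}$. Since $X_t$ is increasing, $\operatorname{sgn}(u-X_t)$ is almost surely constant on each of them, with at most one exception. As $\varepsilon_k$ has mean zero on each cylinder,
$$|\gamma_k|\le2^{1-k}=2b^{(p-1)k}.\tag{16}$$
We claim that
$$\partial_t\Phi(u,t)=-\sum_{k\ge1}b^ka_k'(t)\gamma_k(u,t).\tag{17}$$
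The $k$-th term is continuous by (15). By (16) it is bounded by $4\eta k^{-2}b^{(p-\beta)k}\le4\eta k^{-2}$.

If only finitely many coefficients are nonzero, (17) follows by differentiation under the expectation. In general, replace the coefficients of index greater than $J$ by zero and let $J\to\infty$. Then $X_t$ and $\Phi$ converge uniformly, and so does each $\gamma_k$, by (14). The summable bound above shows that the right-hand side of (17) converges uniformly as well. This proves (17), the $C^1$ property and (i).

By (15) and (16), the $k$-th term of (17) changes, between two points at distance $\delta\le1$, by at most
$$Ck^{-2}b^{(p-\beta)k}\min\{1,\omega_k\delta\}^{(p-1)/\beta}\le Ck^{-2}b^{(p-\beta)k}(\omega_k\delta)^{(p-\beta)/\beta}=Ck^{-2}\delta^{(p-\beta)/\beta}.$$
Here we used $0\le p-\beta\le p-1\le\beta$. Summing over $k$ completes (ii).

For (iii), let $u=X_t(\varepsilon)$ with $\varepsilon\in\Sigma_N$, and let $0<w\le1$. Take the least $k\ge1$ with $5b^k\le w$, so that $b^k\ge cw$. There is $k'\in[k,k+2N]$ with $\varepsilon_{k'}=-1$. By (12), the sequences that first differ from $\varepsilon$ at $k'$ are mapped into $]u,u+w]$. Hence
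$$\mathbb P(u<X_t\le u+w)\ge2^{-k'}\ge c\,4^{-N}w^{p-1}.$$
For $v>0$, the left-hand side of (iii) equals $2\int_0^v\mathbb P(u<X_t\le u+w)\,dw$, and the estimate follows. The case $v<0$ is symmetric. □

### 5.2. The function and the operator

Take $m$ families of coefficients, with associated $X_t^i$ and $\Phi_i$. Write the points of $\mathbb R^n$ as $x=(u,s)\in\mathbb R^m\times\mathbb R$, and put
$$F(u,t)=\|u\|^2+\sum_{i=1}^m\Phi_i(u_i,t).$$
Since $|\partial_tF|\le1/2$, the equation $s=t-F(u,t)$ has a unique solution $t=g(u,s)$. By the implicit function theorem, $g$ is $C^1$ and
$$\nabla g(x)=\frac{T(x)}{1-\partial_tF(u,g(x))},\qquad\text{where}\quad T(x):=\big(\nabla_uF(u,g(x)),\,1\big).\tag{18}$$
Define the compact sets
$$\Gamma_N=\big\{(X_t^1(\varepsilon^1),\dots,X^m_t(\varepsilon^m),t):\ t\in[0,1],\ \varepsilon^i\in\Sigma_N\big\},$$
$$Z_N=\{(u,t-F(u,t)):\ (u,t)\in\Gamma_N\}.$$
They are bounded uniformly in $N$ and in the coefficients. From now on in this section, $\Omega$ is an open ball containing every $Z_N$.

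**Proposition 5.2.** *For every choice of coefficients, the following hold on $\Omega$.*

(i) *$g$ is strongly quasiconvex and $T$ is strongly quasimonotone.*

(ii) *$T$ is Hölder with exponent $(p-1)/\beta$. If $\beta<p$, then $\nabla g$ is Hölder with exponent $(p-\beta)/\beta$.*

(iii) *Every $x\in Z_N$ satisfies (3) for $f_g$ and (4) for $f_T$ on $K=\{x'\in\Omega:\langle T(x),x'-x\rangle\ge0\}$. In particular, $Z_N\subset S_p(g)\cap M_p(T)$.*

*Proof.* Since $g$ is Lipschitz on $\Omega$, assertion (ii) follows from (18) and Lemma 5.1(ii).

Consider the convex functions $G_t(u,s)=s+F(u,t)-t$. By the mean value theorem,
$$G_t(x')=\theta\,(g(x')-t)\quad\text{for some }\theta=\theta(x',t)\in[\tfrac12,\tfrac32].\tag{19}$$
Let $x=(u,s)$ and $x'=(u',s')$ belong to $\Omega$, and put $t=g(x)$ and $t'=g(x')$. Then $G_t(x)=0$ and $\nabla G_t(x)=T(x)$.

Suppose first that $t'\le t$, so that $G_t(x')\le0$. We have $|s'-s|\le|G_t(x')|+C\|u'-u\|$, and $\Omega$ is bounded. Hence, for $a\in[0,1]$,
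$$G_t((1-a)x+ax')\le-a(1-a)\big(|G_t(x')|+\|u'-u\|^2\big)\le-ca(1-a)\|x'-x\|^2.$$
By (19), $g$ is strongly quasiconvex.

Suppose instead that $A:=\langle T(x),x'-x\rangle\ge0$. We have $G_t(x')=A+\mathcal B$, where
$$\mathcal B=F(u',t)-F(u,t)-\langle\nabla_uF(u,t),u'-u\rangle\ge\|u'-u\|^2.$$
By (19), $t'-t\ge\frac23(A+\mathcal B)$. The convexity of $G_{t'}$ and (19) then give
$$\langle T(x'),x'-x\rangle\ge-G_{t'}(x)\ge\tfrac12\big(g(x')-g(x)\big)\ge\tfrac13(A+\mathcal B).\tag{20}$$
Since $\|x'-x\|\le A+C\|u'-u\|$ and $A$ is bounded, we have $A+\mathcal B\ge c\|x'-x\|^2$. This completes (i).

Finally, let $x\in Z_N$. Use Lemma 5.1(iii) in the coordinates with $|u_i'-u_i|\le1$, and the quadratic term of $F$ in the others. This gives $\mathcal B\ge c\|u'-u\|^p$, with $c$ depending on $N$. Hence $A+\mathcal B\ge c\|x'-x\|^p$, and (iii) follows from (20). □

### 5.3. The dimension of the solution set

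**Proposition 5.3.** *If all coefficients are independent and uniformly distributed on $[-1,1]$, then almost surely $\dim\bigcup_NZ_N\ge D(\beta)$. If $\beta=1$, this holds for every choice of coefficients.*

*Proof.* The Lipschitz map $(u,s)\mapsto(u,g(u,s))$ sends $Z_N$ onto $\Gamma_N$. So it suffices to bound $\dim\Gamma_N$ from below. Put
$$\sigma=(p-1)(1-1/N),\qquad D_N=\min\{\beta+m\sigma,\ n-m(1-\sigma)/\beta\}.$$

Give $\Sigma_N$ the law under which the free signs are independent and fair. A cylinder of length $k$ then has mass at most $2^{-k(1-1/N)}=b^{\sigma k}$. Let $\mu$ be the measure on $\Gamma_N$ obtained by taking $t$ uniform on $[0,1]$ and $\varepsilon^1,\dots,\varepsilon^m$ with this law, all independent.

Let $q(\delta)$ be the probability that two independent $\mu$-distributed points are within distance $\delta$, averaged over the coefficients. We estimate $q(\delta)$ for small $\delta$.

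Fix $t,t'$ with $0<v:=|t-t'|\le\delta$. In one coordinate, consider the event
$$|X_t(\varepsilon)-X_{t'}(\varepsilon')|\le\delta.\tag{21}$$
By (12) and (13), it forces $\varepsilon$ and $\varepsilon'$ to agree at all places $k$ with $c_0b^k>\delta+v^{1/\beta}$. This condition involves only the signs, and its probability is at most
$$C(\delta+v^{1/\beta})^\sigma.\tag{22}$$
For $v\le\delta^\beta$, the event (21) thus has probability at most $C\delta^\sigma$.

For $\delta^\beta<v\le\delta$ we also use the random coefficients. Fix the signs, and choose $j\ge1$ with $b^\beta<\omega_jv\le1$. Then $b^j\ge v^{1/\beta}$ and $j\le C\log(1/\delta)$. The difference in (21) is an affine function of $(\xi_j,\zeta_j)$, and its gradient has norm
$$\eta j^{-2}b^j\,\big|\varepsilon_je^{i\omega_jt}-\varepsilon'_je^{i\omega_jt'}\big|\ge cj^{-2}v^{1/\beta}.$$
Indeed, $|1\pm e^{i\vartheta}|\ge c$ for $b^\beta\le\vartheta\le1$. So, given the signs, (21) has probability at most $Cj^2\delta v^{-1/\beta}$. Together with (22), this bounds the probability of (21) by
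$$C\log^2(1/\delta)\,\delta\,v^{-(1-\sigma)/\beta}.$$

For fixed $t,t'$, the $m$ coordinates are independent. Integrating over $t$ and $t'$, we obtain
$$q(\delta)\le C\delta^{\beta+m\sigma}+C\log^{2m}(1/\delta)\int_{\delta^\beta}^{\delta}\delta^m\,v^{1-m(1-\sigma)/\beta}\,\frac{dv}v.$$
The factor multiplying $dv/v$ is a power of $v$, so it is largest at an endpoint. Its values at the endpoints are $\delta^{\beta+m\sigma}$ and $\delta^{n-m(1-\sigma)/\beta}$. Hence
$$q(\delta)\le C\log^{2m+1}(1/\delta)\,\delta^{D_N}.$$

For $0<d<D_N$, the expectation of $\iint\|x-y\|^{-d}\,d\mu(x)\,d\mu(y)$ equals $d\int_0^\infty\delta^{-d-1}q(\delta)\,d\delta$, which is finite. By Lemma 2.1(iii), almost surely $\dim\Gamma_N\ge D_N$ for all $N$. Since $D_N\to D(\beta)$, the first assertion follows.

If $\beta=1$, the range $\delta^\beta<v\le\delta$ is empty, so the randomness of the coefficients is not used. □

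We can now state the main result in a unified form.

**Theorem 5.4.** *Let $n\ge2$, $1<p<2$ and $0<\alpha\le p-1$. Consider data on open convex subsets of $\mathbb R^n$, and let $D$ be given by (5). The largest possible value of $\dim S_p(g)$, respectively of $\dim M_p(T)$, is:*

(A) *$D(p)$ for locally Lipschitz $g$, and for locally bounded $T$ with nonempty values;*

(B) *$D(\min\{p,(p-1)/\alpha\})$ for single-valued, locally $\alpha$-Hölder $T$;*

(C) *$D(p/(1+\alpha))$ for $g$ locally of class $C^{1,\alpha}$;*

(D) *$D(1)$ for convex $g$, and for monotone $T$ with nonempty values.*

*Each value is attained on an open ball, by a $C^1$ strongly quasiconvex function without critical points, respectively by a continuous strongly quasimonotone operator without zeros.*

*Proof.* The upper bounds are Corollary 4.2, Theorems 4.3 and 4.4, and Proposition 4.5.

For (A), (B) and (C), apply Propositions 5.2 and 5.3 with the indicated value of $\beta$. The regularity is the required one, since $(p-1)/\beta\ge\alpha$ in case (B) and $(p-\beta)/\beta=\alpha$ in case (C).

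For (D), take $\beta=1$ and all coefficients equal to zero. Then $F$ does not depend on $t$, the function $g(u,s)=s+F(u)$ is convex, and $T=\nabla g$ is monotone.

In all cases, $T$ and $\nabla g$ have no zeros by (18). □

## 6. Applications to the classes of order one

**Corollary 6.1.** *If $g$ is locally Lipschitz, then $\dim S_1(g)\le1$. If $T$ is locally bounded with nonempty values, then $\dim M_1(T)\le1$. Both bounds are attained.*

*Proof.* Balls are bounded, so $S_1\subset S_p$ and $M_1\subset M_p$ for every $p>1$. Now let $p\to1$ in Corollary 4.2. For $g(u,s)=s+\|u\|$ and $T=\partial g$ on $\mathbb R^n$, both sets contain the axis $u=0$. □

The next consequence uses only the fact that $D(p)<n$.

**Corollary 6.2.** *Let $\varphi(x,y)=\gamma\|x-y\|^p$ with $\gamma>0$ and $1\le p<2$.*

(i) *If a convex subset of a normed space carries a locally Lipschitz $\varphi$-quasiconvex function, then it is contained in a line.*

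(ii) *If $T:\Omega\rightrightarrows\mathbb R^n$, $n\ge2$, is locally bounded, has nonempty values and is $\varphi$-strongly quasimonotone, then $T(x)=\{0\}$ for all $x\in\Omega$.*

*Proof.* (i) Otherwise, restrict the function $g$ to the relative interior $\Omega$ of a triangle, equipped with an equivalent Euclidean norm. This changes only $\gamma$.

Let $x\in\Omega$. The set $\{g<g(x)\}$ is open and convex and does not contain $x$. So there is a closed half-plane $H$ containing $x$ such that $g\ge g(x)$ on $H\cap\Omega$. As in [1, Proposition 4.9], every $y\in H\cap\Omega$ satisfies
$$g(x)\le g\big(\tfrac12(x+y)\big)\le g(y)-\tfrac\gamma4\|y-x\|^p.$$
Thus $S_p(g)=\Omega$, contrary to Corollary 4.2 or 6.1.

(ii) Suppose that $0\ne x^*\in T(x)$. Then $\langle y^*,y-x\rangle\ge\gamma\|y-x\|^p$ for all $y^*\in T(y)$ and all $y$ in the open set
$$U=\{y\in\Omega:\langle x^*,y-x\rangle>0\}.$$
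Hence $x\in M_p(T)$. The same inequality shows that $T$ has nonzero values on $U$, so the argument applies to every point of $U$. Thus $U\subset M_p(T)$, contrary to Corollary 4.2 or 6.1. □

**Remark 6.3.** Strongly quasiconvex-like functions with a positive modulus are $\varphi$-quasiconvex with $p=1$ [1, Remark 3.10]. So the Lipschitz and strong quasiconvexity-like assumptions of [1, Theorem 6.5] can hold together only on convex sets of dimension at most one.

## 7. Conclusion

We have determined the largest Hausdorff dimension of the set of eigenvalue minimizers and strong Minty solutions of order $p\in\,]1,2[$ over balls in $\mathbb R^n$, for the four classes of data in Theorem 5.4. The answer separates quasiconvex from convex functions. For $0<\alpha<p-1$, it also separates $\alpha$-Hölder operators from $\alpha$-Hölder gradients. We have not determined the Hausdorff measure of these sets at the critical dimension, nor treated solutions lying on lower-dimensional faces of a polyhedral constraint.
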